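\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\K}{\mathbf{K}_\Gamma}
\newcommand{\Leb}{\mathcal{L}^N}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nw}{\xrightarrow{\mathrm{nw}}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Rigidity for sets of measures with divergences]{Rigidity for convergent sets of measures with divergences: necessity of norm convergence and optimal rates}
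\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when convergence of the convex sets $\{\mu:|\mu|\le\alpha_n\}$ of vector measures with divergences forces narrowly convergent bounds $\alpha_n$ to converge in the total variation norm. We characterize the limits for which this happens by a pointwise condition on ellipsoids. We then find the optimal stability estimate over all non-negative measures. If no mass is added and a fraction $\delta$ of the capacity is lost, the relative distance between the bounds is at most $C\delta^{2/3}$ in dimension two, $(1+o(1))\sqrt{8\delta/|\log\delta|}$ in dimension three, and $(1+o(1))\sqrt{2(N-3)\delta}$ in dimension $N\ge4$. All rates are sharp, and so are the constants for $N\ge3$. Applications to meshes and to the stability of optimization problems are given.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

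This paper has two goals, both concerning the approximation of the convex sets
\[
\K(\alpha):=\{\mu\in\DM_\Gamma(\Omega):|\mu|\le\alpha\}.
\]
Here $\alpha$ is a non-negative measure on $\Omega\subset\R^N$, and $\DM_\Gamma(\Omega)$ is the space of vector measures whose divergence is a measure and whose normal trace vanishes on $\Gamma\subset\partial\Omega$. We (i) characterize the measures $\alpha$ for which narrow convergence of $\alpha_n$ to $\alpha$, together with convergence of $\K(\alpha_n)$ to $\K(\alpha)$, implies $\alpha_n\to\alpha$ in norm. Then we (ii) determine how far $\alpha_n$ can stay from $\alpha$ when a small fraction of the capacity is given up.

These sets were studied by Chisholm and Rautenberg \cite{CR}, in the framework of the divergence-measure fields of Chen and Frid \cite{CF} and motivated by the dual formulation of sandpile growth \cite{AARV}. They construct recovery sequences in the spirit of Mosco \cite{Mosco} and deduce the stability of optimization problems; perturbations of the source term are treated in \cite{CR2}. Their hypotheses imply that $\alpha_n\to\alpha$ in norm. This excludes oscillating weights, as well as mesh-supported approximations of a continuous density, and so it is natural to ask whether norm convergence can be avoided.

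The closest analytical results are Allard's strong constancy lemma \cite{Allard} and the structure theorem of De Philippis and Rindler \cite{DPR}. From them we take the idea of combining positivity with a weak type $(1,1)$ estimate. For a continuous limit density, the qualitative implication in (i) is essentially of this kind. A quantitative form of \cite{DPR} for concentrating sequences is due to Gennaioli and Rindler \cite{GR}.

For periodic bounds with two values, question (ii) belongs to the theory of perfectly plastic composites; see \cite{PCS}, and \cite{DP,BK} for the related closure problem for metrics and surface energies. The classical estimate there is the variational bound of Ponte Casta\~neda \cite{PC}, which is quadratic at weak contrast. Our extremal examples use the differential scheme \cite{Norris}, in the form of the infinite-rank laminates of Idiart \cite{Idiart}.

Our answer to (i) is Theorem \ref{thm:rigid}. At almost every point, $\alpha$ determines a convex subset of the unit ball, formed by the values that densities of elements of $\K(\alpha)$ can take. Norm convergence is forced if and only if, almost everywhere, no centered ellipsoid other than the ball fits between this set and the ball. The answer to (ii) involves the functions
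\begin{equation}\label{eq:Psi}
\Psi_2(\delta):=\delta^{2/3},\qquad
\Psi_3(\delta):=\sqrt{\frac{8\delta}{2+|\log\delta|}},\qquad
\Psi_N(\delta):=\sqrt{2(N-3)\delta}\quad(N\ge4).
\end{equation}
By Theorem \ref{thm:main}, an approximation that adds no mass and loses at most a fraction $\delta$ of the capacity satisfies
\[
\limsup_{n\to\infty}\|\alpha_n-\alpha\|\le(A_N+o(1))\,\Psi_N(\delta)\,\alpha(\Omega)\qquad\text{as }\delta\to0,
\]
where $A_2$ is an absolute constant and $A_N=1$ for $N\ge3$. The measures are arbitrary, and the term $o(1)$ depends only on $\delta$ and $N$. Theorem \ref{thm:sharp} shows that $(1-o(1))\Psi_N(\delta)\alpha(\Omega)$ is attained.

The paper proceeds as follows. Section \ref{sec:formal} explains the three regimes formally, and Section \ref{sec:prelim} contains definitions and tools. Periodic bounds are studied in Section \ref{sec:periodic}. In Section \ref{sec:sets} we prove the main results and compute the least loss of mesh-supported bounds. A converse to the stability theorem of \cite{CR} is given in Section \ref{sec:opt}.

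\subsection{Formal motivation}\label{sec:formal}
Let $\gamma$ be a periodic density of mean one. A divergence-free field $\sigma$ with $|\sigma|\le\gamma$ has a unit vector $e$ as its mean only if $\sigma=\gamma e$, and then $\partial_e\gamma=0$. Thus oscillations of $\gamma$ cost capacity. If $\gamma=1\pm t$ is layered and $e$ makes an angle $\varphi$ with the normal to the layers, the cost is of order $\min\{t,t^2\cot^2\varphi\}$. Its average over $e$ has order $t^{3/2}$, $t^2|\log t|$ or $t^2$ according as $N=2$, $N=3$ or $N\ge4$, and inverting these orders suggests \eqref{eq:Psi}. We have to show that no other measure does better, and that the cost can be spread evenly over all directions. The main difficulty is that the unused capacity is controlled only in $L^1$.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $\Omega\subset\R^N$ be open, with $N\ge2$. Constants denoted by $C$ depend only on $N$. We write $\M^+(\Omega)$ and $\M(\Omega)^N$ for the finite non-negative and $\R^N$-valued Borel measures, with norm $\|\mu\|=|\mu|(\Omega)$. An integrable function $w$ is identified with $w\Leb$, and $\alpha^s$ is the part of $\alpha$ that is singular with respect to $\Leb$. Weak convergence, denoted by $\rightharpoonup$, is tested with $C_c(\Omega)$. Narrow convergence, denoted by $\nw$, is tested with $C_b(\Omega)$. The closed unit ball is $\Ba$, integrals over the unit sphere $\Sp$ refer to the uniform probability measure, and $P_e:=I-e\otimes e$ for $e\in\Sp$.

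As in \cite{CR}, $\DM_\Gamma(\Omega)$ consists of all $\mu\in\M(\Omega)^N$ such that $\dv\mu$ is a finite measure and
\[
\int_\Omega\nabla\phi\cdot\mathrm{d}\mu+\int_\Omega\phi\dd\dv\mu=0
\]
for all $\phi\in C_b^1(\Omega)\cap C(\overline\Omega)$ that vanish on $\overline{\partial\Omega\setminus\Gamma}$. No boundary condition is imposed if $\Gamma=\emptyset$. The space $\M^p_\Gamma(\Omega;\dv)$ is defined in the same way, with $\dv\mu\in L^p(\Omega)$. Measures with compact support in $\Omega$ always satisfy the boundary condition.

\begin{definition}[\textsc{Recovery sequences}]
Let $\{\alpha_n\}$ be a sequence in $\M^+(\Omega)$. A \emph{recovery sequence} for $\mu$ is a sequence $\mu_n\in\K(\alpha_n)$ with $\mu_n\nw\mu$ and $\dv\mu_n\nw\dv\mu$.
\end{definition}

The inequality $|\mu_n|\le\alpha_n$ passes to weak limits \cite[Lemma 4.3]{CR}. Hence, if $\alpha_n\nw\alpha$, convergence of $\K(\alpha_n)$ to $\K(\alpha)$ in this topology means that every element of $\K(\alpha)$ has a recovery sequence. For the quantitative results it will be enough to control divergences, one test function at a time.

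\begin{definition}[\textsc{Loss}]
A sequence $\{\mu_n\}$ in $\M(\Omega)^N$ is \emph{admissible} if $|\mu_n|\le\alpha_n$ and the $\dv\mu_n$ are Radon measures that are uniformly bounded on compact subsets of $\Omega$. Let $\delta\in[0,1]$. We say that $\{\alpha_n\}$ \emph{approximates $\alpha\in\M^+(\Omega)$ with loss at most $\delta$} if
\begin{equation}\label{eq:mass}
\limsup_{n\to\infty}\alpha_n(\Omega)\le\alpha(\Omega),
\end{equation}
and for all $u\in C_c^\infty(\Omega)$ and $\eps>0$ there is an admissible sequence with
\begin{equation}\label{eq:loss}
\liminf_{n\to\infty}\int_\Omega\nabla u\cdot\mathrm{d}\mu_n\ge(1-\delta)\int_\Omega|\nabla u|\dd\alpha-\eps.
\end{equation}
\end{definition}

\begin{remark}\label{rem:lsc}
Let $\alpha=w\Leb$ with $w$ lower semicontinuous. Then $w$ is a pointwise limit of functions $w_k\in C_c^\infty(\Omega)$ with $0\le w_k\le w$. The fields $w_k\nabla u/(|\nabla u|^2+1/k)^{1/2}$ show that
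\begin{equation}\label{eq:lsc}
\int_\Omega|\nabla u|\dd\alpha=\sup\Big\{\int_\Omega\nabla u\cdot F\dd x:F\in C_c^\infty(\Omega)^N,\ |F|\le w\Big\}.
\end{equation}
So the loss is at most $\delta$ whenever \eqref{eq:mass} holds and every element of $\K((1-\delta)\alpha)$ has a recovery sequence.
\end{remark}

We use the following form of the theorem of De Philippis and Rindler.

\begin{theorem}[\cite{DPR}]\label{thm:DPR}
Let $\alpha\in\M^+(\Omega)$ and $F_1,\dots,F_N\in L^1(\Omega,\alpha)^N$. If each $\dv(F_j\alpha)$ is a Radon measure, then $F_1(x),\dots,F_N(x)$ are linearly dependent for $\alpha^s$-a.e.\ $x$.
\end{theorem}

On the torus $\T:=\R^N/\Z^N$ we write $\|\cdot\|_p$ for the $L^p$ norm and $\|f\|_{1,\infty}:=\sup_{s>0}s\,|\{|f|>s\}|$. The operator $\nabla\Delta^{-1}$ is convolution with an integrable kernel. Approximating the kernel by trigonometric polynomials gives, for $g_n\rightharpoonup0$,
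\begin{equation}\label{eq:compact}
\begin{aligned}
\|\nabla\Delta^{-1}g_n\|_1&\to0&&\text{if $\{g_n\}$ is a bounded sequence of measures},\\
\|\nabla\Delta^{-1}g_n\|_\infty&\to0&&\text{if $\{g_n\}$ is bounded in $L^\infty(\T)$}.
\end{aligned}
\end{equation}

A \emph{symbol} is a smooth, real, even, $0$-homogeneous function $m$ on $\R^N\setminus\{0\}$. We let $\|m\|_*$ be the largest modulus on $\Sp$ of its partial derivatives of order at most $N+2$, and $m(D)$ the associated Fourier multiplier, with $m(0):=0$. Vector symbols are treated by components. In the next lemma each symbol has its own coordinates, and the constant does not depend on the number of symbols.

\begin{lemma}\label{lem:CZ}
Let $m_1,\dots,m_J$ be symbols with $\sum_jm_j^2\le A^2$. Suppose that $\|m_j\circ L_j\|_*\le A$ for some invertible matrices $L_j$. Then, for $f_1,\dots,f_J\in L^2(\T)$,
\[
\Big\|\sum_jm_j(D)f_j\Big\|_{1,\infty}\le CA\sum_j\|f_j\|_1.
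\]
\end{lemma}

\begin{proof}
Assume $A=1$ and consider first $f_j\in L^1(\R^N)\cap L^2(\R^N)$. A linear change of variables turns $m_j(D)$ into $(m_j\circ L_j)(D)$, whose kernel satisfies H\"ormander's condition with constant $C$. The Calder\'on--Zygmund decomposition at height $s$ in these variables \cite[Sections 5.3 and 6.2]{Grafakos} gives $f_j=g_j+r_j$ and a set $Z_j$ with
\[
\|g_j\|_2^2\le Cs\|f_j\|_1,\qquad|Z_j|\le Cs^{-1}\|f_j\|_1,\qquad\int_{\R^N\setminus Z_j}|m_j(D)r_j|\dd x\le C\|f_j\|_1.
\]
The Jacobian cancels in each inequality, so they hold in the original variables. By Plancherel and Cauchy--Schwarz, $\|\sum_jm_j(D)g_j\|_2^2\le\sum_j\|g_j\|_2^2$. We discard $\bigcup_jZ_j$ and apply Chebyshev's inequality to $\sum_jm_j(D)g_j$ and $\sum_jm_j(D)r_j$. This proves the estimate on $\R^N$.

On $\T$ we may subtract the means and assume, by density, that the $f_j$ are trigonometric polynomials. Let $\phi\in C_c^\infty(\R^N)$ equal one on $[0,1]^N$, and let $\phi_R:=\phi(\cdot/R)$. Since $m_j$ is bounded and continuous away from zero, $m_j(D)(\phi_Rf_j)-\phi_R\,m_j(D)f_j\to0$ uniformly as $R\to\infty$. Apply the estimate to $\phi_Rf_j$, divide by $R^N$, and let $R\to\infty$.
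\end{proof}

Finally, the functions $\Psi_N$, with $\Psi_N(0)=0$, are continuous, increasing and concave on $[0,1]$. They arise from the integral
\[
\kappa(\theta):=\int_\Sp\frac{(e\cdot\xi)^2}{|P_e\xi|^2+\theta^2(e\cdot\xi)^2}\dd e,\qquad0<\theta\le1,
\]
which is independent of $\xi\ne0$, decreasing in $\theta$, and at least $1/N$. Integration in the polar angle gives, as $\theta\to0$,
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\frac1{\theta(1+\theta)}\ \ (N=2),\qquad
\kappa(\theta)=|\log\theta|+O(1)\ \ (N=3),\qquad
\kappa(\theta)\to\frac1{N-3}\ \ (N\ge4).
\end{equation}

\section{Periodic Bounds and their Effective Sets}\label{sec:periodic}

For a non-negative $\gamma\in L^\infty(\T)$, the \emph{effective set}
\[
E(\gamma):=\Big\{\int_\T\sigma\dd x:\sigma\in L^\infty(\T)^N,\ \dv\sigma=0,\ |\sigma|\le\gamma\Big\}
\]
is convex, symmetric and, by weak-$*$ compactness, compact. We call $\gamma$ a \emph{cell density} if its mean is one. In this case $E(\gamma)\subset\Ba$, and we define
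\[
t(\gamma):=\|\gamma-1\|_1\in[0,2],\qquad d_\gamma(e):=1-\max_{F\in E(\gamma)}F\cdot e\in[0,1],\qquad\delta(\gamma):=\int_\Sp d_\gamma(e)\dd e.
\]

\subsection{Oscillation estimates}
Each direction $e$ yields a transport equation for $\gamma$. The next lemma combines these equations in frequency space, as is done in velocity averaging \cite{DLM}.

\begin{lemma}\label{lem:split}
Let $\gamma$ be a cell density, $t:=t(\gamma)$, $\eta\in(0,1]$ and $e_1,\dots,e_J\in\Sp$. Let $q_j$ be smooth, real, odd, $(-1)$-homogeneous functions with $\sum_jq_j(\xi)\,e_j\cdot\xi=1$ for $\xi\ne0$, and set
\[
m_j(\xi):=q_j(\xi)\,e_j\cdot\xi,\qquad n_j(\xi):=q_j(\xi)P_{e_j}\xi.
\]
Then $\gamma-1=h'+h''$, where
\[
h'=-\sum_jn_j(D)\cdot a_j',\qquad h''=\sum_j\big(m_j(D)b_j-n_j(D)\cdot a_j''\big),
\]
for some bounded $a_j',a_j'',b_j$ that satisfy
\begin{equation}\label{eq:ab}
\|b_j\|_1=d_\gamma(e_j),\qquad\|a_j'\|_2^2\le2(1+\eta)d_\gamma(e_j),\qquad\|a_j''\|_1^2\le2t\,d_\gamma(e_j)/\eta.
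\end{equation}
Further, with $[f]:=\int_\T\min\{|f|,1\}\dd x$,
\begin{equation}\label{eq:t}
t\le\|h'\|_2+2[h''].
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_j$ be an optimal field for $d_\gamma(e_j)$. Set $b_j:=\gamma-e_j\cdot\sigma_j\ge0$ and $a_j:=P_{e_j}\sigma_j$. Then $\|b_j\|_1=d_\gamma(e_j)$ and
\[
|a_j|^2\le\gamma^2-(e_j\cdot\sigma_j)^2\le2\gamma b_j.
\]
Let $a_j'$ and $a_j''$ be the restrictions of $a_j$ to $\{\gamma\le1+\eta\}$ and $\{\gamma>1+\eta\}$. On the latter set $\gamma\le2(\gamma-1)/\eta$, so the integral of $\gamma$ over it is at most $t/\eta$. Together with Cauchy--Schwarz this gives \eqref{eq:ab}.

For $\xi\in\Z^N\setminus\{0\}$, the equation $\dv\sigma_j=0$ reads
\[
(e_j\cdot\xi)\,\widehat\gamma(\xi)=(e_j\cdot\xi)\,\widehat{b_j}(\xi)-P_{e_j}\xi\cdot\widehat{a_j}(\xi).
\]
Multiplying by $q_j(\xi)$ and summing gives the decomposition. Since $\gamma\ge0$, we have $(\gamma-1)^-\le(h')^-+\min\{|h''|,1\}$. Both $\gamma-1$ and $h'$ have mean zero, so $t\le\|h'\|_1+2[h'']$, which implies \eqref{eq:t}.
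\end{proof}

Note that $[\,\cdot\,]$ is subadditive and that
\begin{equation}\label{eq:ell}
[f]\le\ell(\|f\|_{1,\infty}),\qquad\ell(s):=\int_0^1\min\{1,s/\lambda\}\dd\lambda\le s\big(1+\log^+(1/s)\big),
\end{equation}
where $\ell$ is concave and non-decreasing. Our first estimate uses only $N$ directions, which may be almost parallel.

\begin{proposition}\label{prop:few}
Let $\gamma$ be a cell density and $\eps\in(0,1)$. Suppose that $e_j\in\Sp$ and $d_j>0$, $j=1,\dots,N$, satisfy $d_\gamma(e_j)\le d_j\le\eps$ and
\begin{equation}\label{eq:G}
G(\xi):=\sum_{j=1}^N\frac{(e_j\cdot\xi)^2}{d_j}\ge\frac{|\xi|^2}{\eps}\qquad\text{for all }\xi\in\R^N.
\end{equation}
Then $t(\gamma)\le C\sqrt\eps\,(1+|\log\eps|)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:split} with $\eta=1$ and $q_j(\xi)=e_j\cdot\xi/(d_jG(\xi))$. Let $L$ be the inverse of the map $\xi\mapsto(e_j\cdot\xi/\sqrt{d_j})_{j=1}^N$. By \eqref{eq:G} its operator norm is at most $\sqrt\eps$, and
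\[
m_j(L\zeta)=\frac{\zeta_j^2}{|\zeta|^2},\qquad n_j(L\zeta)=\frac{\zeta_j\,P_{e_j}L\zeta}{\sqrt{d_j}\,|\zeta|^2}.
\]
Thus $\|m_j\circ L\|_*\le C$ and $\|n_j\circ L\|_*\le C\sqrt{\eps/d_j}$. Plancherel's theorem, Lemma \ref{lem:CZ} for each term, and \eqref{eq:ab} give $\|h'\|_2+\|h''\|_{1,\infty}\le C\sqrt\eps$. We conclude by \eqref{eq:t} and \eqref{eq:ell}.
\end{proof}

For the optimal estimate, the number of directions has to grow as the loss tends to zero.

\begin{theorem}\label{thm:cell}
Let $A_N:=1$ for $N\ge3$, and let $A_2$ be a suitable absolute constant. For every $A>A_N$ there is $B=B(N,A)$ such that all cell densities satisfy
\begin{equation}\label{eq:cell}
t(\gamma)\le A\,\Psi_N(\delta(\gamma))+B\,\delta(\gamma).
\end{equation}
\end{theorem}

\begin{proof}
Write $t=t(\gamma)$, and let $\delta\in(0,1]$ be any number with $\delta(\gamma)\le\delta$.

\emph{The case $N=2$.} We use a different decomposition for each level $\lambda\in(0,1]$. Let $J:=\lceil4\lambda^{-1/2}\rceil$, and let $e_j$ have polar angle $\varphi_0+\pi j/J$ for $j=1,\dots,J$. Since $d_\gamma$ is even, averaging in $\varphi_0$ allows us to assume $\sum_jd_\gamma(e_j)\le J\delta$. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$ and $\sum_{i\in\Z}\psi(\cdot-i)=1$, and set
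\[
m_j(\xi):=\psi\Big(\frac J\pi\arctan s_j(\xi)\Big),\qquad q_j(\xi):=\frac{m_j(\xi)}{e_j\cdot\xi},\qquad\text{where }s_j(\xi):=\frac{e_j^\perp\cdot\xi}{e_j\cdot\xi}.
\]
Both $m_j$ and $q_j$ are extended by zero to $\{e_j\cdot\xi=0\}$. Then $\sum_jm_j=1$ and $n_j=m_js_je_j^\perp$, so $|n_j|\le Cm_j/J$.

Let $L_j:=P_{e_j}+Je_j\otimes e_j$. The symbols $m_j\circ L_j$ and $Jn_j\circ L_j$ are functions of $s_j$ that vanish for $|s_j|\ge4$ and whose derivatives are bounded independently of $J$. Hence Lemma \ref{lem:CZ} applies, with an absolute constant, to both families $\{m_j\}$ and $\{Jn_j\}$. Lemma \ref{lem:split} with $\eta=1$ gives
\[
\|h'\|_2^2\le C\delta/J,\qquad\|h''\|_{1,\infty}\le C\big(J\delta+\sqrt{t\delta}\big).
\]
By Chebyshev's inequality,
\[
|\{|\gamma-1|>\lambda\}|\le C\big(\delta\lambda^{-3/2}+\sqrt{t\delta}\,\lambda^{-1}\big).
\]
Using this for $\lambda\ge\delta^{2/3}$, we obtain
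\[
t=2\int_0^1|\{\gamma<1-\lambda\}|\dd\lambda\le C\delta^{2/3}+C\sqrt{t\delta}\,|\log\delta|\le C\delta^{2/3}+\frac t2+C\delta|\log\delta|^2.
\]
Therefore $t\le C\delta^{2/3}$.

\emph{The case $N\ge3$.} Since $t\le2$, it suffices to prove $t\le(1+o(1))\Psi_N(\delta)$ as $\delta\to0$, uniformly in $\gamma$. Fix $\eta\in(0,1)$, let $\delta$ be small, and put $\Lambda:=|\log\delta|$ and $\theta:=\delta^{1/4}\Lambda^2$. Consider the symbols
\[
w_e(\xi):=\frac{(e\cdot\xi)^2}{|P_e\xi|^2+\theta^2(e\cdot\xi)^2},\qquad v_e(\xi):=\frac{(e\cdot\xi)P_e\xi}{|P_e\xi|^2+\theta^2(e\cdot\xi)^2},
\]
which satisfy $|v_e|^2\le w_e$. The denominators are at least $\theta^2|\xi|^2$. Hence, with $k:=2N+8$, the maps $e\mapsto w_e$ and $e\mapsto v_e$ are bounded and Lipschitz in the norm $\|\cdot\|_*$, with constant $C\theta^{-k}$.

Partition $\Sp$ into $J\le C\theta^{-2k(N-1)}$ sets of diameter at most $\theta^{2k}$ and of measures $p_j>0$. In each set choose $e_j$ such that $d_j:=d_\gamma(e_j)$ does not exceed the mean of $d_\gamma$ over that set. Then $\sum_jp_jd_j\le\delta$. The Riemann sum $W:=\sum_jp_jw_{e_j}$ approximates the constant $\kappa=\kappa(\theta)\ge1/N$:
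\begin{equation}\label{eq:W}
\|W-\kappa\|_*+\|W^{-1}-\kappa^{-1}\|_*\le C\theta^k.
\end{equation}
We apply Lemma \ref{lem:split} with
\[
q_j(\xi)=\frac{p_j}{W(\xi)}\,\frac{e_j\cdot\xi}{|P_{e_j}\xi|^2+\theta^2(e_j\cdot\xi)^2},\qquad\text{so that}\qquad m_j=\frac{p_jw_{e_j}}W,\quad n_j=\frac{p_jv_{e_j}}W.
\]
Since $\sum_j|n_j|^2/p_j\le1/W$, Cauchy--Schwarz and Plancherel yield
\begin{equation}\label{eq:h1}
\|h'\|_2^2\le\frac1{\min W}\sum_jp_j\|a_j'\|_2^2\le\frac{2(1+\eta)\delta}{\kappa-C\theta^k}.
\end{equation}

To estimate $h''$, note that for $L=P_e+\theta^{-1}e\otimes e$,
\[
w_e(L\xi)=\theta^{-2}\frac{(e\cdot\xi)^2}{|\xi|^2},\qquad v_e(L\xi)=\theta^{-1}\frac{(e\cdot\xi)P_e\xi}{|\xi|^2}.
\]
Moreover, by \eqref{eq:W}, the products of $w_e$ and $v_e$ with $W^{-1}-\kappa^{-1}$ are bounded by $C$ in the norm $\|\cdot\|_*$. We write $W^{-1}=\kappa^{-1}+(W^{-1}-\kappa^{-1})$ and use Lemma \ref{lem:CZ} for one symbol at a time. By \eqref{eq:ab}, the $j$-th summand of $h''$ has weak $L^1$ norm at most
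\[
s_j:=Cp_j\big(\theta^{-2}d_j+\theta^{-1}\sqrt{td_j/\eta}\big),\qquad\text{and}\qquad\sum_js_j\le S:=C\big(\theta^{-2}\delta+\theta^{-1}\sqrt{t\delta/\eta}\big).
\]
We have $S\ge\delta$ and $\log J\le C\Lambda$. Thus \eqref{eq:ell}, the concavity of $\ell$ and Young's inequality give
\[
2[h'']\le2\sum_j\ell(s_j)\le2J\ell(S/J)\le C\Lambda S\le\eta t+C\eta^{-2}\Lambda^2\theta^{-2}\delta.
\]
Inserting this and \eqref{eq:h1} in \eqref{eq:t}, we arrive at
\[
(1-\eta)t\le\Big(\frac{2(1+\eta)\delta}{\kappa(\theta)-C\theta^k}\Big)^{1/2}+\frac{C\sqrt\delta}{\eta^2\Lambda^2}.
\]
By \eqref{eq:kappa} and $|\log\theta|=(\frac14+o(1))\Lambda$, the right hand side equals $(\sqrt{1+\eta}+o(1))\Psi_N(\delta)$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\subsection{Bounds associated with iterated laminates}
We now show that Theorem \ref{thm:cell} is sharp. Fix $r_0\in(0,1)$. For $f\in[0,1]$ and a compact $E\subset\Ba$, we call $(f,E)$ \emph{attainable} if for every $\eps\in(0,1)$ there is $\gamma:\T\to\{r_0,1\}$ with
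\[
\big||\{\gamma=r_0\}|-f\big|\le\eps\qquad\text{and}\qquad(1-\eps)E\subset E(\gamma).
\]
Since $E(\gamma)$ is convex and contains $r_0\Ba$, the same notion results if we require $E\subset E(\gamma)+\eps\Ba$ instead. Attainability therefore passes to limits, as well as to compact subsets and convex hulls. The pair $(1,r_0\Ba)$ is attainable.

\begin{lemma}\label{lem:coat}
Let $(f,E)$ be attainable, $\lambda\in(0,1)$, and $\nu=z/|z|$ with $z\in\Z^N\setminus\{0\}$. Then $((1-\lambda)f,E')$ is attainable, where
\[
E':=\{(1-\lambda)F+\lambda G:F\in E,\ G\in\Ba,\ (G-F)\cdot\nu=0\}.
\]
\end{lemma}

\begin{proof}
Take $\eps$ and $\gamma$ as in the definition, and let $U:=\{x\in\T:z\cdot x\in[0,1-\lambda]+\Z\}$. For $k\in\mathbb N$ put $\gamma_k(x):=\gamma(kx)$ on $U$ and $\gamma_k:=1$ elsewhere. Then $|\{\gamma_k=r_0\}|\to(1-\lambda)|\{\gamma=r_0\}|$. Let $\zeta:\T\to[0,1]$ be a smooth function of $z\cdot x$ that equals one on $U$ and has mean at most $1-\lambda+\eps$.

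Given $F$ and $G$ as above, choose a divergence-free $\sigma$ with $|\sigma|\le\gamma$ and mean $(1-\eps)F$, and define
\[
\sigma_k(x):=\zeta(x)\sigma(kx)+(1-\zeta(x))(1-\eps)G.
\]
Then $|\sigma_k|\le\gamma_k$, and $\dv\sigma_k=\nabla\zeta\cdot(\sigma(k\,\cdot)-(1-\eps)F)$ tends to zero weakly-$*$ in $L^\infty(\T)$. By \eqref{eq:compact}, $R_k:=\nabla\Delta^{-1}\dv\sigma_k\to0$ uniformly. The field $(\sigma_k-R_k)/(1+\|R_k\|_\infty/r_0)$ is divergence-free and dominated by $\gamma_k$. For large $k$ its mean is within $4\eps$ of $(1-\lambda)F+\lambda G$. Applying this to a finite $\eps$-net of $E'$ gives $E'\subset E(\gamma_k)+5\eps\Ba$ for large $k$.
\end{proof}

Next we add thin layers in all directions. For $y\in(0,1)$, $r=1-y$ and $c=e\cdot\nu$, define
\[
\mathcal R(y):=1-\int_\Sp\Big(rc^2+\sqrt{1-r^2c^2}\sqrt{1-c^2}\Big)\dd\nu,
\]
which does not depend on $e\in\Sp$.

\begin{lemma}\label{lem:ode}
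Let $y:[0,T]\to(0,1)$ be of class $C^1$, with $y(0)=1-r_0$ and $y'>-y+\mathcal R(y)$. Then $(\exp(-T),(1-y(T))\Ba)$ is attainable. In addition, for every $y\in(0,1)$,
\begin{equation}\label{eq:R}
\mathcal R(y)\le\tfrac12y^2\big(1+\tfrac y2\big)\,\kappa\big(\sqrt{y/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
The set of $\tau\in[0,T]$ for which $(\exp(-\tau),(1-y(\tau))\Ba)$ is attainable is closed and contains zero. Suppose that its largest element $\tau$ is less than $T$. Put $r:=1-y(\tau)$ and choose $g$ with $-y'(\tau)<g<y(\tau)-\mathcal R(y(\tau))$. Directions as in Lemma \ref{lem:coat} are dense in $\Sp$, so we can select $\nu_1,\dots,\nu_I$ among them such that
\[
\frac1I\sum_{i=1}^I\Big(r(e\cdot\nu_i)^2+\sqrt{1-r^2(e\cdot\nu_i)^2}\sqrt{1-(e\cdot\nu_i)^2}\Big)\ge r+g\qquad\text{for all }e\in\Sp.
\]
For small $h>0$, apply Lemma \ref{lem:coat} successively with these normals and $\lambda=1-\exp(-h/I)$. This produces an attainable pair $(\exp(-\tau-h),E')$.

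Given $e\in\Sp$, let $F_0:=re$ and $F_i:=(1-\lambda)F_{i-1}+\lambda G_i$, where $G_i$ maximizes $G\cdot e$ over all $G\in\Ba$ with $(G-F_{i-1})\cdot\nu_i=0$. Then $F_I\in E'$ and
\[
G_i\cdot e=(F_{i-1}\cdot\nu_i)(e\cdot\nu_i)+\sqrt{1-(F_{i-1}\cdot\nu_i)^2}\sqrt{1-(e\cdot\nu_i)^2}.
\]
Since $F_i=re+O(h)$ and $r<1$, we get $F_I\cdot e\ge r+gh-O(h^2)$ uniformly in $e$. For small $h$ the convex hull of $E'$ therefore contains $(1-y(\tau+h))\Ba$. This contradicts the choice of $\tau$.

For \eqref{eq:R}, note that $2\mathcal R(y)$ is the mean of $y^2c^2+(\sqrt{1-r^2c^2}-\sqrt{1-c^2})^2$. With $q:=1-r^2\le2y$,
\[
\big(\sqrt{1-r^2c^2}-\sqrt{1-c^2}\big)^2\le\frac{q^2c^4}{4(1-c^2)+qc^2}\le\frac{y^2c^4}{1-c^2+yc^2/2}.
\]
Adding $y^2c^2$ gives at most $y^2(1+y/2)\,c^2/(1-c^2+yc^2/2)$, and \eqref{eq:R} follows.
\end{proof}

\begin{theorem}\label{thm:laminate}
Let $\eta\in(0,1)$. For all sufficiently small $\delta>0$ there is a cell density $\gamma$ with
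\[
(1-\delta)\Ba\subset E(\gamma)\qquad\text{and}\qquad t(\gamma)\ge(1-\eta)\Psi_N(\delta).
\]
\end{theorem}

\begin{proof}
Let $s:=(1-\eta)\Psi_N(\delta)$, $r_0:=1-2s$ and $M:=2(1+\eta)s^2\kappa(\sqrt{s/2})$. By \eqref{eq:kappa},
\begin{equation}\label{eq:M}
M/4\le(1-\eta^2+o(1))\,\delta,
\end{equation}
and in particular $M=o(s)$. On $[0,\log2]$ consider
\[
y(\tau):=\exp(-\tau)\big(2s+M(1-\exp(-\tau))\big).
\]
Then $y'+y=M\exp(-2\tau)$ and $s\le y\le(2+o(1))s\exp(-\tau)$. As $\kappa$ is decreasing, \eqref{eq:R} gives $\mathcal R(y)<M\exp(-2\tau)$ for small $\delta$. By Lemma \ref{lem:ode}, the pair $(\frac12,(1-s-M/4)\Ba)$ is attainable.

The corresponding functions have means arbitrarily close to $1-s$. Dividing them by their means, we obtain cell densities with $t(\gamma)$ arbitrarily close to $s/(1-s)>s$. Their effective sets contain balls of radius arbitrarily close to $1-M/(4(1-s))$, which exceeds $1-\delta$ by \eqref{eq:M}.
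\end{proof}

\begin{remark}
For $\gamma=1\pm t$ and $t\to0$, the variational bound of \cite{PC} gives a loss of at least $(1+o(1))t^2/(2(N-1))$. Theorem \ref{thm:cell} improves on this in every dimension, without any restriction on the values of $\gamma$. For $N\ge4$, the factor $1/(N-3)$ is the one suggested by a formal small-contrast expansion as in \cite{PCS}.
\end{remark}

\section{Bounded sets of measures and rigidity}\label{sec:sets}

In this section we pass from periodic densities to arbitrary measures. We repeatedly use
\begin{equation}\label{eq:norm}
\|\alpha_n-\alpha\|=2(\alpha-\alpha_n)^+(\Omega)+\alpha_n(\Omega)-\alpha(\Omega).
\end{equation}
Since $(\alpha-\alpha_n)^+\le\alpha$, the densities of $2(\alpha-\alpha_n)^+$ with respect to $\alpha$ converge weakly-$*$ in $L^\infty(\Omega,\alpha)$ along a subsequence. We call the limit $\tau:\Omega\to[0,2]$ the \emph{defect} of that subsequence with respect to $\alpha$.

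\begin{lemma}\label{lem:local}
Let $\alpha_n\rightharpoonup\alpha$ in $\M^+(\Omega)$ with defect $\tau$. For each $j\in\mathbb N$, let $\{\mu_n^j\}_n$ be admissible with $\mu_n^j\rightharpoonup F_j\alpha$. Let $E(x)$ be the closed convex hull of $\{\pm F_j(x):j\in\mathbb N\}$, and write $\alpha=w\Leb+\alpha^s$.
\begin{itemize}
\item[(i)] For $\alpha^s$-a.e.\ $x$, the set $E(x)$ lies in a proper linear subspace.
\item[(ii)] For $w\Leb$-a.e.\ $x$ and every $\eps>0$, there is a cell density $\gamma$ with $E(x)\subset E(\gamma)+\eps\Ba$ and $t(\gamma)\ge\tau(x)-\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i) follows from Theorem \ref{thm:DPR}. For (ii), pass to a subsequence such that $|\dv\mu_n^j|\rightharpoonup\lambda_j$ for all $j$. Almost every $x$ with $w(x)>0$ is a Lebesgue point of $w$, $w\tau$ and all $wF_j$, and satisfies $\alpha^s(x+r\Ba)=o(r^N)$ and $\lambda_j(x+r\Ba)=O(r^N)$ for all $j$. Fix such a point. Choose $J$ such that the convex hull of $\pm F_1(x),\dots,\pm F_J(x)$ is $\eps/2$-dense in $E(x)$.

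On $Q:=(0,1)^N$ consider the rescaled measures $T_r\mu(U):=\mu(x+rU)/(w(x)r^N)$. As $r\to0$, the measures $T_r\alpha$, $T_r(\tau\alpha)$ and $T_r(F_j\alpha)$ converge in norm to $\Leb$, $\tau(x)\Leb$ and $F_j(x)\Leb$. Also $\dv T_r\mu=rT_r\dv\mu$, so $\limsup_n|\dv T_r\mu_n^j|(Q)=O(r)$. A diagonal choice gives bounded sequences $\gamma_k=T_{r_k}\alpha_{n_k}$ and $\sigma_k^j=T_{r_k}\mu_{n_k}^j$ such that, for $j\le J$,
\[
\gamma_k\rightharpoonup\Leb,\qquad2(\Leb-\gamma_k)^+\rightharpoonup\tau(x)\Leb,\qquad\sigma_k^j\rightharpoonup F_j(x)\Leb,\qquad|\dv\sigma_k^j|(Q)\to0.
\]

Take $\zeta\in C_c^\infty(Q)$ with $0\le\zeta\le1$ and $\int_Q\zeta>1-\eps/4$. We regard
\[
\tilde\gamma_k:=\zeta\gamma_k+(1-\zeta)\Leb,\qquad\tilde\sigma_k^j:=\zeta\sigma_k^j+(1-\zeta)F_j(x)\Leb
\]
as measures on $\T$. They satisfy $|\tilde\sigma_k^j|\le\tilde\gamma_k$, $\tilde\gamma_k(\T)\to1$ and $\tilde\sigma_k^j(\T)\to F_j(x)$. By \eqref{eq:norm}, $\|\tilde\gamma_k-\Leb\|\to\tau(x)\int_Q\zeta\ge\tau(x)-\eps/2$. The measures
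\[
\dv\tilde\sigma_k^j=\zeta\dv\sigma_k^j+\nabla\zeta\cdot(\sigma_k^j-F_j(x)\Leb)
\]
are bounded and tend weakly to zero. Hence $R_k^j:=\nabla\Delta^{-1}\dv\tilde\sigma_k^j\to0$ in $L^1$ by \eqref{eq:compact}.

Now $\tilde\sigma_k^j-R_k^j$ is divergence-free and dominated by $\tilde\gamma_k+\sum_{i\le J}|R_k^i|$. Fix a large $k$, divide by the mass of the latter measure, and mollify. Mollification preserves the domination, the means and the vanishing divergence, and the norm is weakly lower semicontinuous. A sufficiently fine mollification therefore gives the required $\gamma$.
\end{proof}

\subsection{Qualitative results}
Let $\alpha\in\M^+(\Omega)$. The densities $\mathrm d\mu/\mathrm d\alpha$ of the elements of $\K(\alpha)$ form a subset of the separable space $L^1(\Omega,\alpha)^N$. Choose a dense sequence $\{F_j\}$ in this subset and define
\[
E_\alpha(x):=\overline{\operatorname{conv}}\,\{\pm F_j(x):j\in\mathbb N\}\subset\Ba.
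\]
This is a Borel map for the Hausdorff distance $d_H$. The density of every element of $\K(\alpha)$ belongs to $E_\alpha(x)$ for $\alpha$-a.e.\ $x$. Multiplying by cut-off functions, we see that the same holds for every $\mu$ with $|\mu|\le\alpha$ whose divergence is a Radon measure. Thus, up to null sets, $E_\alpha$ depends neither on $\{F_j\}$ nor on $\Gamma$. A construction of this type is used in \cite{BBF} to relax weighted total variations.

\begin{definition}
A set $E\subset\Ba$ is \emph{saturating} if there is no $z\in\R^N\setminus\{0\}$ such that
\[
|F|^2+(F\cdot z)^2\le1\qquad\text{for all }F\in E.
\]
Equivalently, $\Ba$ is the only centered ellipsoid that contains $E$ and is contained in $\Ba$.
\end{definition}

It is sufficient that $E\cap\Sp$ span $\R^N$. This is not necessary, as the planar set $\{F:|F|^2+F_2^4\le1\}$ shows. We can now state our first main result.

\begin{theorem}\label{thm:rigid}
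For $\alpha\in\M^+(\Omega)$ the following are equivalent.
\begin{itemize}
\item[(a)] The set $E_\alpha(x)$ is saturating for $\alpha$-a.e.\ $x$.
\item[(b)] Whenever $\alpha_n\nw\alpha$ in $\M^+(\Omega)$ and every element of $\K(\alpha)$ has a recovery sequence, we have $\|\alpha_n-\alpha\|\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that (a) holds, and let $\{\alpha_n\}$ be as in (b). By \eqref{eq:norm} it suffices to show that the defect $\tau$ of any subsequence vanishes. Recovery sequences are admissible by the uniform boundedness principle, so Lemma \ref{lem:local} applies with $E=E_\alpha$. A saturating set lies in no proper subspace, and hence $\alpha^s=0$.

Fix a point $x$ at which $E_\alpha(x)$ is saturating and Lemma \ref{lem:local}(ii) holds. Let $\eps\in(0,1)$ and $s:=\frac12\sqrt{\eps/N}$. For each $\nu\in\Sp$ there is $F\in E_\alpha(x)$ with
\[
1-|F|\le1-|F|^2<d:=s^2(F\cdot\nu)^2\le\eps.
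\]
The vector $v:=F/(|F|\sqrt d)$ satisfies $|v\cdot\nu|\ge2\sqrt{N/\eps}$. By compactness of $\Sp$, there is a finite set $V$ of such vectors with $\max_{v\in V}|v\cdot\xi|\ge\sqrt{N/\eps}\,|\xi|$ for all $\xi$. Choose $v_1,\dots,v_N\in V$ that maximize $|\det(v_1,\dots,v_N)|$. By Cramer's rule, every element of $V$ is a combination of them with coefficients in $[-1,1]$. Hence $\sum_j|v_j\cdot\xi|\ge\sqrt{N/\eps}\,|\xi|$, and so $\sum_j(v_j\cdot\xi)^2\ge|\xi|^2/\eps$.

This is \eqref{eq:G} for the directions $e_j:=v_j/|v_j|$ and the corresponding numbers $d_j$. The inequalities $1-|F|<d$ are strict. Therefore Lemma \ref{lem:local}(ii), with a small enough tolerance, gives a cell density with $d_\gamma(e_j)\le d_j$ for all $j$ and $t(\gamma)\ge\tau(x)-\eps$. By Proposition \ref{prop:few}, $\tau(x)\le\eps+C\sqrt\eps(1+|\log\eps|)$. Thus $\tau(x)=0$, and (b) holds.

Suppose now that (a) fails. Let $\Phi_n$ be smooth diffeomorphisms of $\Omega$, each equal to the identity outside a compact set, that converge uniformly to the identity and satisfy
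\begin{equation}\label{eq:gn}
g_n(x):=\max\Big\{1,\max_{F\in E_\alpha(x)}|D\Phi_n(x)F|\Big\}\to1\qquad\text{in }L^1(\Omega,\alpha).
\end{equation}
The push-forwards $\alpha_n:=(\Phi_n)_\#(g_n\alpha)$ converge narrowly to $\alpha$. For $\mu\in\K(\alpha)$, the measures $\mu_n:=(\Phi_n)_\#(D\Phi_n\,\mu)$ satisfy $|\mu_n|\le\alpha_n$ and $\dv\mu_n=(\Phi_n)_\#\dv\mu$, and $\mu_n-\mu$ has compact support. By dominated convergence $\dv\mu_n\nw\dv\mu$. In both constructions below $D\Phi_n$ is uniformly bounded, and it converges to $I$ weakly-$*$ in $L^\infty(\Omega,\alpha)$: uniformly in the first, and in the second because $\alpha\ll\Leb$ and $\Phi_n$ tends uniformly to the identity. Hence $\mu_n\nw\mu$, and $\{\mu_n\}$ is a recovery sequence. To contradict (b), it remains to keep $\|(\Phi_n)_\#\alpha-\alpha\|$ away from zero.

If $\alpha^s\ne0$, take a compact $Z\subset\Omega$ with $\Leb(Z)=0<\alpha(Z)$. By Fubini's theorem $\alpha(\Omega\cap(Z+z))=0$ for a.e.\ $z$. Choose such vectors $z_n\to0$, and let $\Phi_n(x):=x+\zeta(x)z_n$, where $\zeta\in C_c^\infty(\Omega)$ equals one on $Z$. Then \eqref{eq:gn} holds and $\|(\Phi_n)_\#\alpha-\alpha\|\ge\alpha(Z)$.

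If $\alpha=w\Leb$, there are $s\in(0,1]$ and a Borel set $Z$ with $\alpha(Z)>0$ such that each $x\in Z$ admits $\nu\in\Sp$ with
\begin{equation}\label{eq:slack}
|F|^2+s(F\cdot\nu)^2\le1\qquad\text{for all }F\in E_\alpha(x).
\end{equation}
Fix $n$. By the differentiation theorem and Vitali's covering theorem, there are finitely many disjoint balls $B_i\Subset\Omega$, centered at points $x_i\in Z$, with $\sum_i\alpha(B_i)\ge\alpha(Z)/2$ and
\begin{equation}\label{eq:balls}
\int_{B_i}|w-w(x_i)|\dd x+\int_{B_i}d_H(E_\alpha(x),E_\alpha(x_i))\dd\alpha(x)\le\frac{\alpha(B_i)}n.
\end{equation}
Let $\nu_i$ correspond to $x_i$ in \eqref{eq:slack}. Take $\zeta_i\in C_c^\infty(B_i)$ with $0\le\zeta_i\le1$ and $\int\zeta_i\ge\frac34|B_i|$, and set
\[
\Phi_n(x):=x+\frac{s\eps}3\sum_i\zeta_i(x)\sin(\nu_i\cdot x/\eps)\,\nu_i.
\]
On $B_i$ we have $D\Phi_n=I+c\,\nu_i\otimes\nu_i+O(\eps)$, where $c:=\frac s3\zeta_i\cos(\nu_i\cdot x/\eps)$. For small $\eps$, $\Phi_n$ is therefore a diffeomorphism that preserves each $B_i$, and $D\Phi_n$ has operator norm at most $2$. Since $2c+c^2\le s$, \eqref{eq:slack} gives $g_n\le1+2d_H(E_\alpha(\cdot),E_\alpha(x_i))+O(\eps)$ on $B_i$. Moreover, as $\eps\to0$,
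\[
|(\Phi_n)_\#\Leb-\Leb|(B_i)=\int_{B_i}|\det D\Phi_n-1|\dd x\to\frac{2s}{3\pi}\int_{B_i}\zeta_i\dd x>\frac s7|B_i|.
\]
Choosing $\eps\le1/n$ small enough and using \eqref{eq:balls}, we obtain \eqref{eq:gn} and
\[
\liminf_{n\to\infty}\|(\Phi_n)_\#\alpha-\alpha\|\ge\frac s{14}\,\alpha(Z)>0.\qedhere
\]
\end{proof}

\begin{example}
If $\alpha$ has a lower semicontinuous density, the fields $w_ke$, with $w_k$ as in Remark \ref{rem:lsc}, show that $E_\alpha=\Ba$. Thus (b) holds. On the other hand, absolute continuity is not enough. Let $\Omega=(0,1)^N$, and let $\alpha$ be the restriction of $\Leb$ to $\{x_1\in Z\}$, where $Z$ is a Cantor set of positive length. There are smooth $\psi_k\to0$ uniformly with $\psi_k'=1$ on $Z$. Testing with $\phi(x)\psi_k(x_1)$ shows that the first component of every $\mu\in\K(\alpha)$ vanishes. Thus (b) fails.
\end{example}

\subsection{Quantitative results}
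Fix a radial $u_0\in C_c^\infty(\R^N)$, supported in $\Ba$, with $\int|\nabla u_0|=1$, and let $u_{y,r}(x):=r^{1-N}u_0((x-y)/r)$. For every seminorm $H$ on $\R^N$ and every $x$,
\begin{equation}\label{eq:radial}
\int_{\R^N}H(\nabla u_{y,r}(x))\dd y=\int_\Sp H(e)\dd e.
\end{equation}
The following is our second main result. It assumes neither regularity of the measures nor convergence of $\{\alpha_n\}$.

\begin{theorem}\label{thm:main}
For every $A>A_N$ there is $B=B(N,A)$ with the following property. If $\{\alpha_n\}$ approximates $\alpha\in\M^+(\Omega)$ with loss at most $\delta$, then
\[
\limsup_{n\to\infty}\|\alpha_n-\alpha\|\le\big(A\,\Psi_N(\delta)+B\delta\big)\,\alpha(\Omega).
\]
\end{theorem}

\begin{proof}
Pass to a subsequence that realizes the upper limit, converges weakly to some $\alpha'$, and has a defect $\tau$ with respect to $\alpha'$. By \eqref{eq:mass}, $\alpha'(\Omega)\le\alpha(\Omega)$. Apply \eqref{eq:loss} with $\eps=1/i$, $i\in\mathbb N$, and with $u$ in a countable set that is dense in $C_c^\infty(\Omega)$ for the norm $\sup|\nabla u|$. This yields countably many admissible sequences. Along a diagonal subsequence they converge weakly to measures $F_j\alpha'$ with $|F_j|\le1$. Set $H(x,\xi):=\sup_j|F_j(x)\cdot\xi|$. By density,
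\[
\int_\Omega H(x,\nabla u)\dd\alpha'\ge(1-\delta)\int_\Omega|\nabla u|\dd\alpha\qquad\text{for all }u\in C_c^\infty(\Omega).
\]
Take $u=u_{y,r}$, integrate in $y$ against a non-negative function in $C_c(\Omega)$, and let $r\to0$. With $D(x):=1-\int_\Sp H(x,e)\dd e\in[0,1]$, identity \eqref{eq:radial} gives $(1-D)\alpha'\ge(1-\delta)\alpha$. Consequently,
\begin{equation}\label{eq:D}
\int_\Omega D\dd\alpha'\le\delta\,\alpha(\Omega)\qquad\text{and}\qquad(\alpha-\alpha')^+\le\delta\alpha.
\end{equation}

We claim that $\tau\le A\Psi_N(D)+BD$ holds $\alpha'$-a.e. On the absolutely continuous part of $\alpha'$, Lemma \ref{lem:local}(ii) provides cell densities with $\delta(\gamma)\le D(x)+\eps$ and $t(\gamma)\ge\tau(x)-\eps$, so the claim follows from \eqref{eq:cell}. On the singular part, Lemma \ref{lem:local}(i) gives $D\ge1-\int_\Sp|P_\nu e|\dd e$, a positive constant that is independent of $\nu\in\Sp$. Since $\tau\le2$, the claim holds there after enlarging $B$.

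By \eqref{eq:norm}, \eqref{eq:D} and Jensen's inequality, in which we use $\Psi_N(0)=0$ and $\alpha'(\Omega)\le\alpha(\Omega)$,
\[
\limsup_{n\to\infty}\|\alpha_n-\alpha\|\le\int_\Omega\tau\dd\alpha'+2(\alpha-\alpha')^+(\Omega)\le\big(A\Psi_N(\delta)+(B+2)\delta\big)\alpha(\Omega).\qedhere
\]
\end{proof}

The estimate cannot be improved even if all of $\K((1-\delta)\alpha)$ is recovered, with divergences that are mollifications of the given ones.

\begin{theorem}\label{thm:sharp}
Let $\alpha=w\Leb$ with $0\le w\in C_c(\Omega)$, and let $\eta\in(0,1)$. For all sufficiently small $\delta>0$ there is a sequence $\alpha_n\nw\alpha$ in $\M^+(\Omega)$ such that
\[
\lim_{n\to\infty}\|\alpha_n-\alpha\|\ge(1-\eta)\Psi_N(\delta)\,\alpha(\Omega),
\]
and every $\mu\in\K((1-\delta)\alpha)$ has a recovery sequence with $\dv\mu_n=\rho_n*\dv\mu$, where the $\rho_n$ are standard mollifiers. In particular, the loss is at most $\delta$.
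\end{theorem}

\begin{proof}
Let $\gamma$ be given by Theorem \ref{thm:laminate}. We may assume that all $w_n:=\rho_n*w$ are supported in the interior of a compact set $Z\subset\Omega$. For $\mu\in\K((1-\delta)\alpha)$, the field $F_n:=\rho_n*\mu$ satisfies $|F_n|\le(1-\delta)w_n$. For fixed $n$, its Lipschitz constant is bounded independently of $\mu$.

Choose finitely many smooth $\zeta_i\ge0$, supported in $Z$, such that $\sum_i\zeta_i\le1$ with equality on the support of $w_n$. We take their supports so small that $w_n\|\gamma\|_\infty$ and all the possible $F_n$ oscillate by at most $1/(3n)$ on each of them. Pick $x_i$ in the support of $\zeta_i$. There are periodic divergence-free fields $\sigma_i$ with mean $F_n(x_i)$ and $|\sigma_i|\le w_n(x_i)\gamma$. The skew-symmetric matrices
\[
(S_i)_{lm}:=\partial_m\Delta^{-1}(\sigma_i)_l-\partial_l\Delta^{-1}(\sigma_i)_m
\]
are bounded independently of $\mu$, $i$ and $n$, and their row-wise divergence is $\sigma_i-F_n(x_i)$. Define
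\begin{align*}
\mu_n&:=F_n+\dv\Big(\frac1{k_n}\sum_i\zeta_iS_i(k_n\,\cdot)\Big)\\
&\phantom{:}=\sum_i\zeta_i\big(F_n-F_n(x_i)+\sigma_i(k_n\,\cdot)\big)+\frac1{k_n}\sum_iS_i(k_n\,\cdot)\nabla\zeta_i.
\end{align*}
By skew-symmetry, $\dv\mu_n=\dv F_n$. If $k_n\ge n$ is large enough, independently of $\mu$, then
\[
|\mu_n|\le\alpha_n:=w_n\,\gamma(k_n\,\cdot)+\tfrac1n\chi_Z.
\]
The $\mu_n$ are bounded, supported in $Z$, and converge to $\mu$ in distributions, hence narrowly. Finally, $w_n\to w$ in $L^1(\Omega)$, so $\alpha_n\nw\alpha$ and $\|\alpha_n-\alpha\|\to t(\gamma)\alpha(\Omega)$. The last assertion follows from Remark \ref{rem:lsc}.
\end{proof}

\subsection{Bounds supported on meshes}
By Theorem \ref{thm:main}, singular bounds cannot approximate a density with small loss. Their least loss can be computed exactly. For $1\le k\le N-1$, let $c_{N,k}:=\int_\Sp|\Pi e|\dd e$, where $\Pi$ is an orthogonal projection of rank $k$. For example, $c_{2,1}=2/\pi$, $c_{3,1}=1/2$ and $c_{3,2}=\pi/4$. The construction in the next proof is of the Cauchy--Crofton type used for graph cuts in \cite{BoK}.

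\begin{theorem}\label{thm:mesh}
Let $\{\alpha_n\}$ approximate $\alpha\ne0$ with loss at most $\delta$. Suppose that each $\alpha_n$ is concentrated on countably many affine $k$-planes, or that $k=N-1$ and each $\alpha_n$ is singular. Then $\delta\ge1-c_{N,k}$. This constant is optimal for every $\alpha$ with density in $C_c(\Omega)$.
\end{theorem}

\begin{proof}
Let $\mu\in\K(\alpha_n)$ and let $l$ be an affine function. Test with $\eps\phi\,\psi(l/\eps)$, where $\phi\in C_c^\infty(\Omega)$, $\psi\in C_c^\infty(\R)$ and $\psi'(0)=1$. Letting $\eps\to0$ shows that $\nabla l\cdot\mu$ vanishes on $\{l=0\}$. In the first case, $E_{\alpha_n}(x)$ therefore lies in a $k$-dimensional subspace for $\alpha_n$-a.e.\ $x$. In the second case this follows from Theorem \ref{thm:DPR}. Thus the support function $H_n(x,\cdot)$ of $E_{\alpha_n}(x)$ has mean at most $c_{N,k}$ over $\Sp$. By \eqref{eq:loss},
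\[
(1-\delta)\int_\Omega|\nabla u_{y,r}|\dd\alpha\le\liminf_{n\to\infty}\int_\Omega H_n(x,\nabla u_{y,r})\dd\alpha_n\qquad\text{if }y+r\Ba\subset\Omega.
\]
Integrate over these $y$, use Fatou's lemma, \eqref{eq:radial} and \eqref{eq:mass}, and let $r\to0$. This gives $1-\delta\le c_{N,k}$.

For optimality, let $\alpha=w\Leb$ and $\eps>0$. Choose $k$-dimensional subspaces $V_1,\dots,V_I$ whose projections satisfy $\frac1I\sum_i|\Pi_ie|\ge c_{N,k}-\eps$ for all $e\in\Sp$. Let $Z_i$ be a unimodular lattice in $V_i^\perp$, and let $\lambda_n^i$ be the restriction of $n^{k-N}\mathcal H^k$ to $V_i+\frac1nZ_i$. Then $\lambda_n^i\rightharpoonup\Leb$, and $\alpha_n:=\frac wI\sum_i\lambda_n^i\nw\alpha$. For $F_i\in C_c^\infty(\Omega;V_i)$ with $|F_i|\le w$, the sequence $\mu_n:=\frac1I\sum_iF_i\lambda_n^i$ is admissible, because $\dv\mu_n=\frac1I\sum_i(\dv F_i)\lambda_n^i$. Letting $F_i$ approximate $w\,\Pi_i\nabla u/|\Pi_i\nabla u|$ as in Remark \ref{rem:lsc}, we see that the loss is at most $1-c_{N,k}+\eps$.
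\end{proof}

\section{Application to optimization problems}\label{sec:opt}

Fix $1<p<\infty$ and a non-negative $\beta\in C_b(\Omega)$. For $f\in L^p(\Omega)$, the problem considered in \cite{CR} is
\begin{equation}\label{eq:P}\tag{$\mathbb P(\alpha)$}
\begin{aligned}
\min_\mu\quad&\frac1p\int_\Omega|\dv\mu-f|^p\dd x+\int_\Omega\beta\dd|\mu|\\
\text{s.t.}\quad&\mu\in\M^p_\Gamma(\Omega;\dv),\quad|\mu|\le\alpha.
\end{aligned}
\end{equation}
We denote its value by $\mathcal V(\alpha;f)$. In \cite[Theorem 5.2]{CR}, convergence of solutions is derived from norm convergence of the bounds and further regularity. We prove a converse.

\begin{theorem}\label{thm:opt}
Let $\alpha=w\Leb\in\M^+(\Omega)$ with $w$ lower semicontinuous, and let $\{\alpha_n\}$ satisfy \eqref{eq:mass}.
\begin{itemize}
\item[(i)] Let $\delta\in[0,1]$. If $\limsup_n\mathcal V(\alpha_n;f)\le\mathcal V((1-\delta)\alpha;f)$ for all $f\in C_c(\Omega)$, then the loss is at most $\delta$, and the estimate of Theorem \ref{thm:main} holds.
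\item[(ii)] Suppose that for each $f\in C_c(\Omega)$ there are solutions $\mu_n$ of $\mathbb P(\alpha_n)$ and $\mu^*$ of $\mathbb P(\alpha)$ with $\dv\mu_n\rightharpoonup\dv\mu^*$ in $L^p(\Omega)$. Then $\|\alpha_n-\alpha\|\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u\in C_c^\infty(\Omega)$, and let $F\in C_c^\infty(\Omega)^N$ satisfy $|F|\le(1-\delta)w$, where $\delta=0$ in case (ii). For $s>0$ take $f:=-s\,\operatorname{sign}(u)|u|^{1/(p-1)}$ and $\mathcal E(g):=\frac1p\|g-f\|_{L^p(\Omega)}^p$. The derivative of $\mathcal E$ at zero is $s^{p-1}u$. By convexity, every $\mu\in\M^p_\Gamma(\Omega;\dv)$ satisfies
\begin{equation}\label{eq:low}
\mathcal E(\dv\mu)\ge\mathcal E(0)-s^{p-1}\int_\Omega\nabla u\cdot\mathrm d\mu.
\end{equation}
By homogeneity and differentiability of $\|\cdot\|^p_{L^p(\Omega)}$, as $s\to\infty$,
\begin{equation}\label{eq:up}
\mathcal V((1-\delta)\alpha;f)\le\mathcal E(\dv F)+\int_\Omega\beta|F|\dd x=\mathcal E(0)-s^{p-1}\Big(\int_\Omega\nabla u\cdot F\dd x+o(1)\Big).
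\end{equation}

In case (i), let $\mu_n$ be feasible for $\mathbb P(\alpha_n)$ with objective value at most $\mathcal V(\alpha_n;f)+1/n$. Then $\mathcal E(\dv\mu_n)\le\mathcal E(0)+1$, so $\{\mu_n\}$ is admissible for each fixed $s$. From \eqref{eq:low} and \eqref{eq:up},
\[
\liminf_{n\to\infty}\int_\Omega\nabla u\cdot\mathrm d\mu_n\ge\int_\Omega\nabla u\cdot F\dd x-o(1)\qquad\text{as }s\to\infty.
\]
In case (ii) the solutions $\mu_n$ are admissible and satisfy the same inequality. Indeed, it holds for $\mu^*$, and $\int_\Omega\nabla u\cdot\mathrm d\mu_n\to\int_\Omega\nabla u\cdot\mathrm d\mu^*$. In both cases \eqref{eq:lsc} yields \eqref{eq:loss}, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}
For $\beta=0$, the sequences of Theorem \ref{thm:sharp} satisfy the hypothesis of (i), so the resulting estimate is sharp in the same sense. Further, by Theorem \ref{thm:mesh}, no singular bounds that satisfy \eqref{eq:mass} can reproduce the values of $\mathbb P(\alpha)$ for all data when $w\ne0$.
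\end{remark}

\section{Conclusion}

We have identified exactly when set convergence forces narrowly convergent bounds to converge in norm. For lower semicontinuous densities, and when no mass is added, norm convergence is necessary for the stability of the associated optimization problems. We have also found the optimal rate of this rigidity in every dimension, and its asymptotic constant for $N\ge3$. The best constant in the plane, and the exact modulus when the loss is not small, are not determined here.

\end{document}
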